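# THE SAMPLE COST OF CORRECTING OVERLAPPING FORECASTS: ROUNDS, OWNERSHIP, AND DELIBERATE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experts who observe different features can learn a joint forecast by fitting its residuals on fresh examples. Recent work determines when particular regressions make this process stable. We determine how accurate any such process can be, for Gaussian features and any number of rounds. When the outcome is a sum of independent smooth signals, we find the minimax rate for every ownership pattern, every assignment of smoothness, and every polynomial noise level. Its exponent follows an explicit max–min recursion. In general the attaining protocol adds deliberate errors to the forecast, so that an expert can learn signals it never observes. With $S$ noiseless examples, a bounded number of rounds matches the rate of pooled data exactly when one expert owns all the roughest signals. Otherwise order $\log\log S$ rounds are necessary and sufficient. For finitely many features with arbitrary correlation, the cost of risk $\delta$ in $k$ rounds is an optimal-design value times $\sigma^2(\delta^{-1}-1)+k(\delta^{-1/k}-1)$, where $\sigma^2$ is the outcome noise variance. This holds up to universal constants when every expert misses a fixed fraction of the features, and with leading constant one in a high-dimensional regime.

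## 1 INTRODUCTION

Suppose a hospital, a laboratory, and a pharmacy want to predict the same clinical outcome. Each records some variables that the others also hold and some that they lack. If one of these *experts* regresses the outcome on its own variables, everything it cannot see acts as noise. If it regresses the residual of the current joint forecast, only the error in the unseen part acts as noise. Each round of correction therefore makes the next round statistically easier.

Frongillo et al. (2025) showed that exact residual responses recover all the information in an independent additive model. Anonymous (2027) studied responses learned from fresh examples. That paper finds exact stability thresholds for ridge and least-squares sweeps. It shows that $O(nm\log(m/\delta))$ examples give risk $\delta$ for $n$ experts and $m$ independent Gaussian features, and it leaves optimality among all procedures open. We address that question: *given who observes what, how many examples and how many rounds does residual correction need?*

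The difficulty is that the protocol controls its own noise. A nearly correct forecast produces nearly noiseless labels, so one example can carry unbounded information. We show that a forecast cannot be that accurate unless earlier rounds have already supplied the information. This gives a closed recursion with three consequences.

1. **Minimax rates for every ownership pattern.** For smooth signals, we find the exact exponent of the risk after $k$ rounds (Theorem 2). A signal can be learned by an owner through the mean of its labels, or by a non-owner through their variance. Both routes enter the exponent.

2. **The number of rounds that replaces pooling.** Without outcome noise, this number is either bounded or of order $\log\log S$. Ownership of the roughest signals decides which (Corollary 3).

3. **A product law under arbitrary correlation.** In finite dimension, the sample cost splits into a factor for overlap and correlation and a factor for accuracy, noise, and rounds (Theorem 4). With many large disjoint experts, least-squares sweeps cost at least $1.54$ times the optimum at every batch size.

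The closest lower bounds that we know are due to Schmidt-Hieber & Koolen (2023), who study residual queries without experts' features. They find the nonadaptive rate and an adaptive lower bound of order $\min\{1,m^2\sigma^2/S\}$, which vanishes for noiseless outcomes. We borrow their idea of reading coefficients from the variance of perturbed residuals. Cheng et al. (2023) and Hazan & Koren (2012) treat partly observed features with ordinary labels. Assisted learning passes residuals on one shared dataset (Xian et al., 2020), and Auddy et al. (2026) study interaction under privacy constraints.

Our method combines the van Trees inequality (Gill & Levit, 1995) with the classical vector-field proof of Hardy's inequality. Fisher information has been used for interactive protocols by Barnes et al. (2020), and recursive information bounds for bandits by Rajaraman et al. (2023). Doubly logarithmic round counts also occur in batched bandits (Perchet et al., 2016).

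## 2 INFORMATION AND RESIDUAL LABELS

Let $z$ be a finite or countable vector of independent standard Gaussian features, and let

$$Y=\langle\theta,z\rangle+\sigma\varepsilon,\qquad \sigma\ge0,$$

with $\varepsilon$ an independent standard Gaussian. Expert $i\in[n]$ observes $P_iz$, where $P_i$ is an orthogonal projection. The ranges of the $P_i$ span the whole space, and $C_i=I-P_i$. Correlated features $\Sigma^{1/2}z$ are included: $P_i$ then projects onto the span of the columns of $\Sigma^{1/2}$ that expert $i$ owns.

The risk of the forecast $\langle\hat\theta,z\rangle$ is $\mathbb E\|\hat\theta-\theta\|^2$. A nonlinear final forecast is no better than its projection onto linear functions. Matrix norms are operator norms.

**Protocols.** A $k$-round protocol has fixed round sizes $N_1,\dots,N_k$ with sum $S$. At the start of a round it chooses an expert $i_t$ and a square-summable vector $w_t$ for each fresh example $t$ of that round. These choices are measurable functions of an independent seed and all earlier records. The example produces the record

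$$\big(P_{i_t}z_t,\ r_t\big),\qquad r_t=Y_t-\langle w_t,z_t\rangle. \tag{1}$$

The estimate $\hat\theta$ is any measurable function of the seed and records, which together form the *transcript*. We write $P_t=P_{i_t}$ and $C_t=C_{i_t}$.

The protocol may know everything except $\theta$, and records may be shared freely. The restriction is that each example reaches one expert with one linear residual label. The fresh-sample sweeps of Anonymous (2027) belong to this class, with one round per fit. So does any target graph with linear reports on fresh examples: a nonzero coefficient on $Y$ can be divided out, and a label without $Y$ can be simulated.

## 3 HOW FAST INFORMATION CAN GROW

Let $\sigma>0$. Give $\theta$ a prior density $\psi^2$ on a finite-dimensional coordinate subspace, with $\psi$ Lipschitz and compactly supported. Gradients are taken in that subspace. Let $U_j$ be the $\theta$-gradient of the log joint density of $\theta$ and the transcript after round $j$. For a matrix $B\succeq0$ supported on the subspace, define

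$$Q_j(B)=\mathbb E\|BU_j\|^2 .$$

**Theorem 1 (Information recursion).** *Every protocol satisfies the following.*

*(a) With $v_t=\sigma^2+\|C_t(\theta-w_t)\|^2$,*

$$Q_j(B)\le Q_{j-1}(B)+\sum_{t\text{ in round }j}\mathbb E\,\frac{\operatorname{tr}(B^2P_t)+2\|BC_t\|^2}{v_t}. \tag{2}$$

*(b) Let a projection $C$ and a vector $w$ be determined by the transcript after round $j$, with $\operatorname{tr}(BC)-2\|B\|\ge\tau>0$. For every $s>0$,*

$$\mathbb E\,\frac1{s+\|C(\theta-w)\|^2}\le\frac1{s+\tau^2/Q_j(B)}. \tag{3}$$

*(c) The Bayes risk is at least $(\operatorname{tr}B)^2/Q_k(B)$.*

*Proof.* Put $b=\theta-w_t$. Given $\theta$, the past, and $P_tz_t$, the label is Gaussian with mean $\langle b,P_tz_t\rangle$ and variance $v_t$. Let $\eta$ be its standardized value. The gradient of its log likelihood is

$$\eta\,P_tz_t/\sqrt{v_t}+(\eta^2-1)\,C_tb/v_t .$$

This vector is centered given $\theta$ and the past, so it is orthogonal to the prior score and all earlier scores. After multiplication by $B$, its conditional second moment is $\operatorname{tr}(B^2P_t)/v_t+2\|BC_tb\|^2/v_t^2$. Since $\|C_tb\|^2\le v_t$, this proves (a).

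For a fixed transcript, the joint density is Lipschitz and compactly supported in $\theta$. Integration by parts gives

$$\mathbb E\langle BU_j,\phi\rangle=-\mathbb E\operatorname{div}(B\phi) \tag{4}$$

for transcript-dependent fields $\phi$ that are bounded, with bounded derivatives, on the support of the prior. For (b), put $b=\theta-w$, $v=s+\|Cb\|^2$, $h=\mathbb E[1/v]$, and $\phi=Cb/v$. Then

$$\operatorname{div}(B\phi)=\frac{\operatorname{tr}(BC)}v-\frac{2\langle BCb,Cb\rangle}{v^2}\ge\frac\tau v,\qquad \mathbb E\|\phi\|^2=\mathbb E\Big[\frac1v-\frac s{v^2}\Big]\le h-sh^2 .$$

Cauchy–Schwarz in (4) gives $\tau^2h^2\le Q_j(B)(h-sh^2)$, which is (3). For (c), project $\hat\theta$ onto a ball containing the support of the prior. This cannot increase the loss. Apply (4) and Cauchy–Schwarz to $\phi=\theta-\hat\theta$. □

Part (a) bounds new information by the inverse noise in the labels. Part (b) bounds that inverse noise by old information.

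**Noiseless labels.** Suppose no $C_i$ vanishes on the subspace carrying the prior, and fix a protocol. At $\sigma=0$, induction on $t$ shows that $\theta$ has a density given the first $t-1$ records. Hence $C_t(\theta-w_t)\ne0$ almost surely, and the next label has a conditional density. Adding $\sigma\varepsilon$ changes that conditional law by $o(1)$ in total variation as $\sigma\to0$. By dominated convergence, the joint law of $\theta$ and the transcript converges in total variation. The projected loss is bounded, so our lower bounds pass to $\sigma=0$.

**Typical trajectories.** Anonymous (2027) observed that rare runs can dominate expected risk. Our information bounds do not depend on such runs. Taking $C=I$, $w=\hat\theta$, and $s\to0$ in (3), Markov's inequality gives $\Pr\big(\|\hat\theta-\theta\|^2\le\epsilon\tau^2/Q_k(B)\big)\le\epsilon$.

## 4 OWNERSHIP AND THE NUMBER OF ROUNDS

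Let the outcome contain $g$ independent signals $\sum_h\theta_{\ell h}z_{\ell h}$, for $\ell\in[g]$. The features of signal $\ell$ are observed by a nonempty owner set $T_\ell\subseteq[n]$, and every expert misses at least one signal. Signal $\ell$ has smoothness $\beta_\ell>0$:

$$\sum_{h\ge1}h^{2\beta_\ell}\theta_{\ell h}^2\le1 .$$

We also allow $\beta_\ell=\infty$, meaning a fixed finite number of features, at least three, with $\|\theta_\ell\|\le1$. Assume $\beta=\min_\ell\beta_\ell<\infty$. Let $\sigma^2=S^{-\gamma}$, with $\gamma\in[0,\infty]$. Write $R_k(S)$ for the minimax risk over $k$-round protocols with $S$ examples.

Put $c_{i\ell}=1$ if $i\in T_\ell$ and $c_{i\ell}=2$ otherwise. Starting from $a_\ell(0)=0$, define

$$\nu_i(j)=\min\Big\{\gamma,\ \min_{\ell:\,i\notin T_\ell}a_\ell(j)\Big\},\qquad a_\ell(j+1)=\max_{i\in[n]}\ \frac{1+\nu_i(j)}{1+c_{i\ell}/(2\beta_\ell)}. \tag{5}$$

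Here $a_\ell$ is the error exponent of signal $\ell$, and $\nu_i$ is the exponent of the noise facing expert $i$. Both are nondecreasing in $j$, because the update is monotone.

**Theorem 2 (Minimax rate for every ownership pattern).** *For every fixed $k\ge1$, as $S\to\infty$,*

$$R_k(S)\asymp S^{-\min\{2\beta,\ \min_\ell a_\ell(k)\}} .$$

*The lower bound holds for all $k$ and $S\ge2$ with constant $c^k$, where $c>0$ depends only on $n$ and the $\beta_\ell$.*

*Proof of the lower bound.* First allow pooled data. Draw the first $2S$ coefficients of a roughest signal uniformly from the sphere of radius $(2S)^{-\beta}$, and set all others to zero. Reflecting their component in the kernel of the design preserves both the data and the prior. That kernel has dimension at least $S$, so the risk is at least $(2S)^{-2\beta}/2$.

For the other term, let $0\le j\le k$ and $L=L_{\ell j}=\lceil3S^{a_\ell(j)/(2\beta_\ell)}\rceil$. Let $B_{\ell j}$ project onto coordinates $L+1,\dots,2L$ of signal $\ell$, or onto its first three coordinates if $\beta_\ell=\infty$. Make the coordinates in these blocks independent, with densities proportional to $\cos^2(\pi x/2u)$ on $[-u,u]$. Take $u^2=h^{-2\beta_\ell-1}/(k+1)$ at coordinate $h$, or $u^2=1/3$ if $\beta_\ell=\infty$. Set the remaining coordinates to zero.

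This prior is supported in the class, since $\sum_{L<h\le2L}1/h<1$. Each coordinate has Fisher information $\pi^2/u^2$, so $Q_0(B_{\ell j})\le K(k+1)L_{\ell j}^2S^{a_\ell(j)}$ for a constant $K\ge1$. We claim that

$$Q_j(B_{\ell j})\le K_jL_{\ell j}^2S^{a_\ell(j)},\qquad K_0=K(k+1),\quad K_j=K_0+18nK_{j-1}. \tag{6}$$

Suppose this holds at all indices below $j$. Consider an example $t$ in round $j'+1\le j$ and any expert $i$. Apply (3) with $C=C_i$ and $B=B_{\ell' j'}$, where $\ell'$ is any signal that $i$ misses. We may take $\tau=L_{\ell' j'}/3$. Together with the trivial bound $\sigma^{-2}$, this gives

$$\mathbb E\big[(\sigma^2+\|C_i(\theta-w_t)\|^2)^{-1}\big]\le9K_{j-1}S^{\nu_i(j-1)} .$$

When $\gamma=\infty$, we use this bound for auxiliary $\sigma>0$ and then pass to the limit.

For $B=B_{\ell j}$, the numerator in (2) is $L$ for an owner and $2$ for a non-owner. Both are at most $2L^{2-c_{i\ell}}$. By (5), $S^{1+\nu_i(j-1)}\le S^{a_\ell(j)}L^{c_{i\ell}}$. Summing (2) over rounds and experts proves (6). Theorem 1(c) now gives risk at least $S^{-a_\ell(k)}/K_k$ for every $\ell$, and $K_k$ is at most exponential in $k$. □

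Appendix A proves the upper bound. An owner estimates $L$ coefficients by regression, with error $Lv/S$ at noise level $v$. A non-owner receives labels computed from a forecast whose $L$ coefficients have been randomly perturbed. It reads the true coefficients from the variance of those labels, with error $L^2v/S$. These two costs explain $c_{i\ell}\in\{1,2\}$.

**A two-expert calculation.** Let $\sigma=0$ and give each of two experts one private signal, with $\beta_1=2$. The recursion gives the following risk exponents.

| Rounds $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\beta_2=\infty$, minimax | 0.8 | 1.6 | 2.4 | 3.2 | 4 | 4 | 4 |
| $\beta_2=\infty$, (5) restricted to owners | 0.8 | 1.6 | 2.24 | 2.88 | 3.39 | 3.90 | 4 |
| $\beta_2=2$, minimax | 0.8 | 1.44 | 1.95 | 2.36 | 2.69 | 2.95 | 3.16 |

In the first row, expert 2 faces the large error of the rough signal. After one round, its own signal is learned faster through the labels of expert 1, who never observes it.

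**Corollary 3 (Rounds needed to match pooling).** *Let $\sigma=0$ and $q=2\beta/(2\beta+1)$. The minimax rate with pooled data is $S^{-2\beta}$.*

*(i) If some expert owns every signal of smoothness $\beta$, then $R_k(S)\asymp S^{-2\beta}$ for some fixed $k$.*

*(ii) Otherwise $R_k(S)\asymp S^{-2\beta(1-q^k)}$ for every fixed $k$. Put $k_S=\log\log S/\log(1/q)$. Then $S^{2\beta}R_k(S)$ stays bounded if $k\ge k_S$, and diverges if $k\le(1-\epsilon)k_S$ for a fixed $\epsilon>0$.*

*Proof.* The numbers $\alpha_j=2\beta(1-q^j)$ satisfy $\alpha_{j+1}=q(1+\alpha_j)$. The owner terms of (5) therefore give $a_\ell(j)\ge\alpha_j$. If $\beta_\ell>\beta$, they also give $a_\ell(j)>2\beta$ for large $j$. In case (i), the designated expert eventually has $\nu_i\ge2\beta$, and one more round brings the roughest signals to exponent $2\beta$.

In case (ii), every expert misses a roughest signal. Induction gives $a_\ell(j)=\alpha_j$ for all roughest signals. For $k\le(1-\epsilon)k_S$, Theorem 2 yields $S^{2\beta}R_k(S)\ge c^k\exp(2\beta(\log S)^\epsilon)\to\infty$.

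It remains to give an upper bound uniform in $k$. Let $w$ be the current forecast, with risk at most $\Delta$, and give each expert $N$ examples. For each signal, one owner adds the average of $z_{\ell h}r$ to $w_{\ell h}$ for $h\le L$. The other coefficients are set to zero. Each updated coefficient has mean squared error at most $2\Delta/N$, so the new risk is $O(L\Delta/N+L^{-2\beta})$. Choose $L=\lceil(N/\Delta)^{1-q}\rceil$, or return zero if $N<\Delta$. The new risk is then at most $K(\Delta/N)^q$.

For $S\ge n2^k$, use $N=\lfloor2^{j-k-1}S/n\rfloor$ in round $j$. Since $\sum_jjq^j<\infty$, iteration gives risk $O(S^{-(q+\dots+q^k)})=O(S^{-\alpha_k})$, uniformly in $k$. At $k=\lceil k_S\rceil$ this is $O(S^{-2\beta})$, which matches the pooled lower bound above. □

In case (ii), one round gives the exponent of noisy nonparametric regression (Stone, 1982), although the outcome has no noise. Each further round closes the fraction $1-q$ of the remaining gap in the exponent.

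## 5 THE SAMPLE COST UNDER CORRELATED FEATURES

Now let $z\in\mathbb R^m$ and $\|\theta\|\le1$. The projections are arbitrary, with ranks at most $d$. Let $S_k(\delta)$ be the least number of examples with which some $k$-round protocol guarantees risk $\delta$. We write $k=\infty$ when rounds are unlimited. Define

$$\mathcal C=\min_{p,D}\ \operatorname{tr}\Big[\Big(\sum_ip_iP_i+2D\Big)^{-1}\Big],\qquad \mathcal C_0=\min_p\ \operatorname{tr}\Big[\Big(\sum_ip_iP_i\Big)^{-1}\Big].$$

Here $p$ is a probability vector and $D\succeq0$ has trace one. The vector $p$ allocates examples, and $D$ shapes the deliberate errors. Let $G$ and $M$ be the optimal matrices in parentheses, and let $\lambda$ be the least eigenvalue of $M$. Finally, put

$$\Phi_k(\delta)=\sigma^2(\delta^{-1}-1)+k(\delta^{-1/k}-1),$$

where the last term is $\log(1/\delta)$ at $k=\infty$.

**Theorem 4 (Product law).** *Let $d+2<m$, $\delta\le1/20$, and $\rho=\max\{\pi^{-2},1-6\mathcal C^{-1/6}\}$. For all $\sigma\ge0$ and $1\le k\le\infty$,*

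$$S_k(\delta)\ge\Big(1-\frac{d+2}m\Big)^2\mathcal C\,\Phi_k(\delta/\rho), \tag{7}$$

$$S_k(\delta)\le\min\Big\{K\mathcal C\,\Phi_k(\delta),\ \big(1+\sqrt{\mathcal C_0+2\lambda^{-2}}\big)^2\Phi_k(\delta)+1\Big\}, \tag{8}$$

*where $K$ is universal.*

*Proof.* As in the equivalence theorem of optimal design (Kiefer, 1974), first-order optimality gives $\operatorname{tr}(G^{-2}G')\le\mathcal C$ for every feasible $G'$. Thus $B=G^{-1}/\sqrt{\mathcal C}$ satisfies

$$\operatorname{tr}B=\sqrt{\mathcal C},\qquad\operatorname{tr}(B^2P_i)+2\|B\|^2\le1\quad\text{for all }i. \tag{9}$$

Cauchy–Schwarz gives $\operatorname{tr}(BP_i)+2\|B\|\le\sqrt{d+2}$ and $\mathcal C\ge m^2/\operatorname{tr}G\ge m^2/(d+2)$. Hence (3) applies to every $C_t$ with $\tau=\sqrt{\mathcal C}\,(1-(d+2)/m)$, and (2) yields

$$Q_j(B)\le Q_{j-1}(B)+\frac{N_j}{\sigma^2+\tau^2/Q_{j-1}(B)} .$$

Appendix B constructs a prior on the unit ball with $Q_0(B)\le\mathcal C/\rho$. Define

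$$y_0=1,\qquad y_j=y_{j-1}+\frac{N_j}{\tau^2(\sigma^2+1/y_{j-1})}. \tag{10}$$

Since $\tau^2\le\mathcal C/\rho$, induction gives $\rho Q_j(B)/\mathcal C\le y_j$. By Theorem 1(c), risk $\delta$ requires $y_k\ge\rho/\delta$. Solving (10) for $N_j$ and applying the arithmetic–geometric mean inequality,

$$\sum_jN_j=\tau^2\Big[\sigma^2(y_k-1)+\sum_j\Big(\frac{y_j}{y_{j-1}}-1\Big)\Big]\ge\tau^2\Phi_k(1/y_k).$$

This proves (7), including $k=\infty$ because $\Phi_k\ge\Phi_\infty$.

For the second bound in (8), put $c=\mathcal C_0+2\lambda^{-2}$ and $b=\theta-w$. Draw each expert from the vector $p$ defining $M$, and form $\xi=M^{-1}P_iz\,r$. Then $\mathbb E\xi=b$, and

$$\mathbb E\|\xi\|^2=\mathcal C_0(\sigma^2+\|b\|^2)+2\sum_ip_i\|M^{-1}P_ib\|^2\le c(\sigma^2+\|b\|^2).$$

Suppose $w$ has risk at most $\Delta$, and add $\eta$ times the average of $N$ copies of $\xi$. The new risk is at most $(1-\eta)^2\Delta+\eta^2c(\sigma^2+\Delta)/N$. The minimum $\Delta'$ of this bound over $\eta$ satisfies

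$$\frac1{\Delta'}=\frac1\Delta+\frac N{c(\sigma^2+\Delta)} .$$

This is (10) with $c$ in place of $\tau^2$. Reaching the risks $\delta^{j/k'}$, $j=1,\dots,k'$, therefore takes at most $c\,\Phi_{k'}(\delta)+k'$ examples after rounding. Put $\Lambda=\log(1/\delta)\le\Phi_k(\delta)$ and $k'=\min\{k,\lceil\sqrt c\,\Lambda\rceil\}$. The inequality $e^x-1\le x+x^2$ on $[0,1]$ gives $\Phi_{k'}\le\Phi_k+\Lambda/\sqrt c$. The total is at most $(c+2\sqrt c)\Phi_k+1$. Appendix C proves the first bound in (8). □

**Corollary 5 (Order and leading constant).** *The following hold uniformly in $k$, $\sigma$, and $\delta\le1/20$. If $d+2\le0.9m$, then $S_k(\delta)\asymp\mathcal C\,\Phi_k(\delta)$ with universal constants. If $d/m\to0$ and $\lambda^2\mathcal C_0\to\infty$, then*

$$S_k(\delta)=(1+o(1))\,\mathcal C_0\,\Phi_k(\delta).$$

*Proof.* Writing $\Phi_k(\delta)=\int_0^\Lambda(\sigma^2e^x+e^{x/k})\,dx$ and shifting the variable gives $\Phi_k(\delta/\rho)\ge\rho\,(1-\log(1/\rho)/\Lambda)\,\Phi_k(\delta)$. This factor is bounded below because $\pi^2<20$, and it tends to one as $\mathcal C\to\infty$. Optimality of $M$ gives $\operatorname{tr}(M^{-2}P_i)\le\mathcal C_0$. By Cauchy–Schwarz,

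$$\mathcal C_0^2\le\operatorname{tr}(G^{-1})\operatorname{tr}(M^{-2}G)\le\mathcal C\,(\mathcal C_0+2\lambda^{-2}).$$

Since $\mathcal C\le\mathcal C_0$, the second regime has $\mathcal C\sim\mathcal C_0\to\infty$. □

**Overlap and correlation.** Suppose the features are independent, each expert owns $d$ of them, and all features have equally many owners. Then $\mathcal C_0=m^2/d$ and $\lambda^2\mathcal C_0=d$, so the leading constant is exact for $1\ll d\ll m$. Disjoint independent blocks of sizes $d_i$ give $\mathcal C_0=(\sum_i\sqrt{d_i})^2$.

Strong correlation can make $\mathcal C_0$ arbitrarily large, just as it can make least-squares sweeps arbitrarily slow. However, the choice $D=I/m$ shows that $\mathcal C\le m^2/2$. With deliberate errors, $O(m^2\Phi_k(\delta))$ examples suffice for every known covariance.

## 6 LEAST-SQUARES SWEEPS AND OTHER FEATURE LAWS

Take $\sigma=0$ and $n\ge2$ disjoint experts, each with $d$ independent features, so $m=nd$. As $n,d\to\infty$, Corollary 5 gives the optimal cost $(1+o(1))\,dn^2\log(1/\delta)$. A local form of the least-mean-squares rule (Widrow & Hoff, 1960) attains it, while least-squares sweeps do not.

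**Proposition 6 (Efficiency of two local learners).** *Starting from zero, the update $w\leftarrow w+P_iz\,r/(m+2)$ with uniformly random experts has risk $\big(1-\frac d{m(m+2)}\big)^S\|\theta\|^2$. If every block of $\theta$ is nonzero, cyclic least squares with any fixed batch size $N>m+1$ needs at least $(\mu-o(1))\,d(n-1)^2\log(1/\delta)$ examples as $\delta\to0$, where $\mu=\min_{x>0}(e^x-1)/x^2>1.54$.*

*Proof.* A step of size $\eta$ multiplies the risk by $1-(d/m)(2\eta-(m+2)\eta^2)$, which gives the first claim. For the second, Theorem 19 of Anonymous (2027) says that the expected error energy of the block updated at step $t$ satisfies

$$x_t=\frac d{N-d-1}\sum_{l=1}^{n-1}x_{t-l}.$$

By positivity, $x_t$ is at least a constant times $e^{-at}$, where $a>0$ solves $N-d-1=d\sum_{l=1}^{n-1}e^{al}$. The sum is at least $(e^{a(n-1)}-1)/a$, so $N/a\ge\mu d(n-1)^2$. □

The lower bounds also apply beyond Gaussian features.

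**Proposition 7 (Smooth feature laws).** *Let the experts own sets of iid standardized features with density $e^{-V}$, where $V''$ lies between two positive constants. The lower bounds of Theorems 2 and 4 hold up to constants depending on $V$. Corollary 3(ii) holds as stated.*

Appendix D gives the proof. Some smoothness is necessary. For $m$ Rademacher features and $\sigma=0$, the choice $w_h=3^hm$ makes each label reveal the whole feature vector, which amounts to pooling.

## 7 CONCLUSION

The information gained in a round of residual correction is limited by the information already held. This principle determines the minimax rate for every ownership pattern of smooth signals, and the sample cost under every correlation structure in which each expert misses a fixed fraction of the features. The leading constant for a fixed number of experts remains open. Our general attaining protocols use knowledge of the ownership, covariance, smoothness, and noise level. The lower bounds do not cover examples shown to all experts or nonlinear intermediate forecasts, since either can be used to pool the features.

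## A ATTAINING THE OWNERSHIP EXPONENTS

Write $\bar a=\min\{a,2\beta\}$ and $\bar\nu=\min\{\nu,2\beta\}$. For a random variable $A\ge0$, write $A\lesssim f(S)$ if $(\mathbb EA^p)^{1/p}=O(f(S))$ as $S\to\infty$ for every fixed $p$, uniformly over the class. Such bounds multiply, by Hölder's inequality.

Let $N=\lfloor S/(k(n+g))\rfloor$ and $H=\lfloor N/(2g)\rfloor$. Call the first $H$ features of a signal its *head*. We keep $w$ supported on the heads and prove that, after round $j$, the error $b=\theta-w$ satisfies

$$\|b_\ell\|^2\lesssim S^{-\bar a_\ell(j)}\quad\text{for all }\ell. \tag{11}$$

This holds at $j=0$ with $w=0$. Assume it at $j$, and abbreviate $\nu_i=\nu_i(j)$.

**Local fits.** Each expert regresses $N$ labels $Y-\langle w,z\rangle$ on the $d_i\le N/2$ head features that it owns. Given the past, the unexplained part is independent Gaussian noise. Its variance $v_i$ consists of $\sigma^2$, the errors of the signals that $i$ misses, and the tails of its own signals. Each tail is at most $H^{-2\beta}$, so $v_i\lesssim S^{-\bar\nu_i}$.

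The coefficient error $\xi_i$ has the standard multivariate $t$ representation $\sqrt{v_i}\,\zeta/\chi$. Here $\zeta\sim N(0,I_{d_i})$, and $\chi^2$ is an independent chi-square variable with $N-d_i+1$ degrees of freedom. Thus any $L$ fixed coordinates of $\xi_i$ have squared norm $\lesssim LS^{-1-\bar\nu_i}$. In particular, $\|\xi_i\|^2\lesssim S^{-\bar\nu_i}$.

Fix a signal $\ell$, put $\bar a=\bar a_\ell(j+1)$, and let $i$ attain the maximum in (5). Take $L=\min\{H,\lceil S^{\bar a/(2\beta_\ell)}\rceil\}$, or the number of features if $\beta_\ell=\infty$. We re-estimate the first $L$ coefficients and set the others to zero. The discarded energy is $O(S^{-\bar a})$.

**Owners.** If $i\in T_\ell$, add the fitted coefficients to $w$. The error is $\lesssim LS^{-1-\bar\nu_i}$, which suffices if $\bar a\,(1+1/(2\beta_\ell))\le1+\bar\nu_i$. When $\nu_i\le2\beta$, this follows from (5). Otherwise it follows from $\bar a\le2\beta\le2\beta_\ell$.

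**Non-owners.** Suppose $i\notin T_\ell$. If $\nu_i>2\beta$, then $a_\ell(j)>2\beta$, and we leave $w_\ell$ unchanged. Otherwise put $s=S^{-\nu_i}$. In the same round, give expert $i$ another $N$ examples with forecasts $w+u$. The perturbations $u\sim N(0,(s/L)I_L)$ are independent and supported on the $L$ chosen coordinates.

After the round, subtract the expert's local fit from these labels. This requires only its own features. The adjusted labels are $r=\langle b'-u,z\rangle+\sigma\varepsilon$, where $b'_\ell=b_\ell$ and $\sigma^2+\|b'\|^2=v_i+\|\xi_i\|^2\lesssim s$. Given $b'$, the vectors

$$-\frac L{2s}\,u\,r^2$$

are iid. Since $\mathbb E[r^2\mid u,b']=\sigma^2+\|b'-u\|^2$, their mean is the vector of the first $L$ coordinates of $b_\ell$. Their norms are $\lesssim L\sqrt s$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, applied given $b'$, their average has squared error $\lesssim L^2s/N$. This is $O(S^{-\bar a})$, because (5) gives $\bar a\,(1+1/\beta_\ell)\le1+\nu_i$. Add the average to $w$.

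The round uses at most $(n+g)N$ examples and establishes (11) at $j+1$. Summing (11) over signals at $j=k$ proves the upper bound of Theorem 2. □

## B A PRIOR ON THE UNIT BALL

Let $B$ satisfy (9), with eigenvalues $B_h$. In its eigenbasis, take independent squared-cosine densities with half-widths $(B_h/\operatorname{tr}B)^{1/2}$. This prior lies in the unit ball and has $Q_0(B)=\pi^2(\operatorname{tr}B)^2=\pi^2\mathcal C$.

Now suppose $\epsilon=\mathcal C^{-1/6}<1/6$. By (9), $\|B\|\le\epsilon^3\operatorname{tr}B$. Start from the centered Gaussian law with covariance $\Gamma=(1-2\epsilon)^2B/\operatorname{tr}B$. It has $\mathbb E\|\theta\|\le1-2\epsilon$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|\theta\|\le\|\Gamma\|\le\epsilon^3$.

Multiply its density by $f^2$, where $f=\min\{1,(1-\|\theta\|)_+/\epsilon\}$. By Chebyshev's inequality, the normalizing constant $Z$ is at least $1-\epsilon$. The new score is $-\Gamma^{-1}\theta+2\nabla f/f$, so the triangle inequality gives

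$$\sqrt{ZQ_0(B)}\le\frac{\operatorname{tr}B}{1-2\epsilon}+\frac{2\|B\|}\epsilon\le\sqrt{\mathcal C}\ \frac{1+2\epsilon^2}{1-2\epsilon}.$$

Therefore $\mathcal C/Q_0(B)\ge(1-5\epsilon)(1-4\epsilon^2)\ge1-6\epsilon$. One of the two priors has $Q_0(B)\le\mathcal C/\rho$. □

## C DELIBERATE ERRORS UNDER ARBITRARY CORRELATION

All constants in this appendix are universal. Let $(p,D)$ define $G$. A round starts from a forecast $w$ and a scale $s>0$. Put $b=\theta-w$, $v=\sigma^2+\|b\|^2$, and $\omega=s+v^2/s$. Moments within the round are conditional on the past.

**The correction.** For each of $N$ examples, draw $i\sim p$ and $u\sim N(0,sD)$. Use the forecast $w+u$, and form

$$\xi=G^{-1}\big(P_iz\,r-u\,r^2/s\big).$$

Since $\mathbb E[P_iz\,r]=\sum_ip_iP_ib$ and $\mathbb E[ur^2]=-2sDb$, we have $\mathbb E\xi=b$. By (9) and the equivalence of Gaussian moments, the $L^{16}$ norms of $\|G^{-1}P_iz\|$, $\|G^{-1}u\|$, and $r$ are $O(\sqrt{\mathcal C})$, $O(\sqrt{s\mathcal C})$, and $O(\sqrt{v+s})$. Hölder's inequality gives $(\mathbb E\|\xi\|^4)^{1/2}=O(\mathcal C\omega)$. Adding the average of the $\xi$ to $w$ leaves an error $b'$ with

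$$(\mathbb E\|b'\|^4)^{1/2}\le K_0\,\mathcal C\omega/N. \tag{12}$$

**The next scale.** In the same round, draw five unperturbed labels. Their mean square is $\hat v=vZ$, where $Z\sim\chi_5^2/5$ is independent of $b'$. Set

$$s'=\sigma^2+\frac{\mathcal C}N\Big(s+\frac{\hat v^2}s\Big),\qquad A=\sigma^2+\frac{\mathcal C\omega}N .$$

Then $\min\{1,Z^2\}\le s'/A\le\max\{1,Z^2\}$. Both $Z^2$ and $Z^{-2}$ are integrable, and (12) gives $\mathbb E(\sigma^2+\|b'\|^2)^2=O(A^2)$. The next value of $\omega$ therefore satisfies $\mathbb E\omega'\le K_1A$, where we may take $K_1\ge2$.

**The schedule.** Start from $w=0$ and $s=1+\sigma^2$. Let $k'=\min\{k,\lceil\log(1/\delta)\rceil\}$ and $\Delta_j=\delta^{j/k'}$. In round $j$ use

$$N=\big\lceil K_2\,\mathcal C(\sigma^2+\Delta_{j-1})/\Delta_j\big\rceil,\qquad K_2=K_1\max\{1,K_0\}.$$

Induction gives $\mathbb E\omega\le K_1(\sigma^2+\Delta_{j-1})$ at the start of round $j$, now unconditionally. By (12), the final risk is at most $\delta$.

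Since $\delta^{-1/k'}\ge\sqrt e$, the total number of examples is $O\big(\mathcal C(\sigma^2/\delta+k'\delta^{-1/k'})\big)$. If $k'=k$, then $k'\delta^{-1/k'}=O(k(\delta^{-1/k}-1))$. Otherwise it is $O(\log(1/\delta))$. In both cases the total is $O(\mathcal C\,\Phi_k(\delta))$. □

## D SMOOTH NON-GAUSSIAN FEATURES

Parts (b) and (c) of Theorem 1 and the noiseless limit do not use Gaussianity. The matrices $B$ in both lower bounds are diagonal here. For Theorem 4, this holds because $G$ is unique by strict convexity and hence invariant under coordinate sign changes. It therefore suffices to prove (2) for diagonal $B$, with the sum multiplied by a constant.

Treat $\varepsilon$ as an unobserved coordinate with coefficient $\sigma>0$ and Gaussian potential. With sums over unobserved coordinates, put

$$W=\sum_jb_jz_j,\qquad v=\sum_jb_j^2,\qquad A=v^{-1}\sum_jb_jV'(z_j).$$

Integration by parts gives $\mathbb Ef'(W)=\mathbb E[f(W)A]$. The score in an observed coordinate $h$ is thus $z_h\,\mathbb E[A\mid W]$, with second moment $O(1/v)$.

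In an unobserved coordinate $h$, the score is $\mathbb E[F\mid W]$ for any $F$ satisfying $\mathbb E[z_hf'(W)]=\mathbb E[Ff(W)]$ for all test functions $f$. Put $v_h=v-b_h^2>0$ and $A_h=v_h^{-1}\sum_{j\ne h}b_jV'(z_j)$. One integration by parts gives

$$\mathbb E[z_hf'(W)]=\frac{b_h}v\,\mathbb E\big[(z_hV'(z_h)-1)f(W)\big]+\frac{v_h}v\,\mathbb E[z_hA_hf(W)].$$

Let $\kappa(x)=e^{V(x)}\int_x^\infty ye^{-V(y)}dy$ be the Stein kernel. If $V''\ge c$, then $V'(y)-cy$ is nondecreasing with mean zero, which gives $0\le\kappa\le1/c$. The last expectation above equals $b_h\mathbb E[\kappa(z_h)A_hf'(W)]$. Integrating by parts in the coordinates other than $h$ shows that we may take

$$F=\frac{b_h}v\Big[z_hV'(z_h)-1+\kappa(z_h)\Big(v_hA_h^2-v_h^{-1}\sum_{j\ne h}b_j^2V''(z_j)\Big)\Big].$$

The variables $V'(z_j)$ are independent and centered, with bounded fourth moments. Hence $\mathbb EF^2=O(b_h^2/v^2)$. Summing over coordinates with weights $B_{hh}^2$ proves (2) up to a constant.

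Finally, the pooled lower bound holds for every design. The upper bound in Corollary 3(ii) uses only independence and a finite fourth moment. □
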